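# Which alternatives does the nonparametric likelihood ratio test for Gaussian mixtures detect?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the fixed-level nonparametric likelihood ratio test (NPLRT) of the standard normal distribution against univariate Gaussian location mixtures, where the range of the mixing distribution is unrestricted or tends to infinity. For an arbitrary sequence of alternatives in the model, we give explicit necessary and sufficient conditions for the power to tend to one, and for it to tend to the level. We apply them to the unrestricted test when a vanishing fraction of the means are $N(0,\tau^2)$. Let $d$ be the Hellinger distance to the null. If $\tau=1$, the NPLRT is consistent whenever any test is, and it has nontrivial power against contiguous alternatives although its critical value diverges. The two-component likelihood ratio test has no power there as long as $nd^2=o(\sqrt{\log n}/\log\log n)$. For every other fixed $\tau>0$ the ranking is reversed: the NPLRT needs $nd^2\gg(\log n)^{1/4}$, while $nd^2\gg\log\log n$ suffices for the two-component test.

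*Keywords:* contiguous alternatives; convex cones; Gaussian mixtures; likelihood ratio test; power

## 1. Introduction

Let $\varphi$ be the standard normal density, and put
$$f_G(x)=\int\varphi(x-u)\,dG(u),\qquad \mathcal F_n=\{f_G: G([-M_n,M_n])=1\}.$$
We assume $M_n\to\infty$ and allow $M_n=\infty$. Given an i.i.d. sample $X_1,\dots,X_n$, the NPLRT rejects $H_0:f=\varphi$ when
$$L_n=\sup_{f_G\in\mathcal F_n}\ell(G),\qquad \ell(G)=\sum_{i=1}^n\log\frac{f_G(X_i)}{\varphi(X_i)},$$
exceeds its null $(1-\alpha)$-quantile $q_n$. The level $\alpha\in(0,1)$ is fixed, and $\beta_n(f)=P_f(L_n>q_n)$ is the power. We call the test *consistent* against $(f_n)$ if $\beta_n(f_n)\to1$, and *powerless* if $\beta_n(f_n)\to\alpha$.

For bounded $M_n$ the statistic has a limit law (Azaïs, Gassiat and Mercadier [3]; see also [8, 17]). Without a bound it diverges (Hartigan [11]). Jiang and Zhang [12] bounded it by the order $(\log n)^2$ and deduced consistency when $nd^2(f_n,\varphi)\gg(\log n)^2$, where $d^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$. In [13] they placed the rate of divergence between $\sqrt{\log n}$ and $\log n$ when $M_n$ is a small multiple of $\sqrt{\log n}$. They also reported simulations in which the NPLRT clearly beats the parametric two-component test (PLRT) when the nonzero means are $N(0,\tau^2)$. For the PLRT, divergence is known to have a price. Contiguous two-component alternatives go undetected [2], and a factor $\log\log n$ is lost [9].

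This paper determines how far such power guarantees for the NPLRT can be improved, separately for each sequence of alternatives. The price of divergence turns out to depend on the shape of the alternative, and for one shape it is at most a constant factor.

The closest earlier results concern convex cones in the Gaussian sequence model. Wei, Wainwright and Guntuboyina [16] showed that the testing radius of the likelihood ratio test involves the mean projection of the noise on the cone. Han, Sen and Shen [10] described its power at individual alternatives and found, for the orthant, a criterion that combines the $\ell_1$ and $\ell_2$ norms. We borrow these ideas. What has to be added is a pointwise estimate of the mean projection for the mixture cone, and an analysis of the extreme observations, for which no Gaussian approximation holds.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\varphi)$, $\Phi$ for the normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$, which is taken large. "With high probability" means with probability tending to one. Put
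$$b=\sqrt{2\log n},\qquad T_n=M_n\wedge\sqrt{\log n},\qquad\lambda=T_n^{-1/2},$$
$$R_n(f)=n\Big(1-\int f^{1-\lambda}\varphi^\lambda\,dx\Big),\qquad S_n(f)=\lambda\sqrt n\int_{-b}^b\big|\sqrt f-\sqrt\varphi\big|\,dx .$$

**Theorem 1.** *Let $M_n\to\infty$ and let $f_n\in\mathcal F_n$ be arbitrary.*

(i) *The NPLRT is consistent if and only if $R_n(f_n)+S_n(f_n)\to\infty$.*

(ii) *The NPLRT is powerless if and only if $R_n(f_n)+S_n(f_n)\to0$.*

(iii) *There are uniformly bounded functions $\chi_n$, not depending on $f_n$ or $\alpha$, such that $R_n(f_n)\to0$ implies*
$$\beta_n(f_n)=\Phi\Big(\lambda\sqrt n\int_{-b}^b\chi_n\big(\sqrt{f_n}-\sqrt\varphi\big)dx-z_\alpha\Big)+o(1).$$

The Rényi-type term $R_n$ compares the Neyman–Pearson log-likelihood ratio with $\sqrt{T_n}$, the size of the null fluctuations of $L_n$. The term $S_n$ is a second source of power. It favours alternatives for which $\sqrt f-\sqrt\varphi$ is spread over the whole range of the sample.

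Section 2 approximates the likelihood by a quadratic function on a cone. Sections 3 and 4 bound $L_n$ from above and below under an alternative. Section 5 applies Theorem 1 to the examples of [13] and compares the NPLRT with the PLRT. Section 6 contains the remaining proofs.

## 2. The quadratic expansion

Let $r_u(x)=e^{ux-u^2/2}$, $r_G=f_G/\varphi$ and $s_G=r_G-1$. In Sections 2–4 the data have density $f=f_{G_*}\in\mathcal F_n$, and we assume
$$h^2:=2nd^2(f,\varphi)\le b^2.\tag{2.1}$$
Define $a>0$ by $n\varphi(a)=b^{20}$, and put
$$I=[-a,a],\qquad m_0=a/2-50\log b,\qquad m=M_n\wedge m_0 .$$
A cutoff near $b/2$ for the means goes back to Bickel and Chernoff [4]. Let $\rho=\log b$ if $M_n>m_0$, and $\rho=1$ otherwise. Then $b-a\asymp(\log b)/b$, $m\asymp T_n$ and $\lambda\rho\to0$.

Let $N$ be the counting measure of the sample, $d\mu=n\varphi\,dx$ and $d\nu=nf\,dx$. For every Borel set $J$ we have $|\nu(J)^{1/2}-\mu(J)^{1/2}|\le h$. Both $\int_{I^c}(1+|x|)\,d\mu$ and $\nu(I^c)$ are $O(b^{20})$. We call $(X_i1\{X_i\notin I\})_{i\le n}$ the *outer sample*. Put
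$$\theta_G=\sqrt n\,s_G1_I,\qquad\mathcal G=\{G:f_G\in\mathcal F_n,\ \|\theta_G\|\le b^2\},$$
and write $r,s,\theta$ for $r_{G_*},s_{G_*},\theta_{G_*}$.

**Lemma 1.** (i) *For any $G$, let $D(G)=|\int_{|u|\le1}u\,dG|+\int(u^2\wedge1)\,dG$. Then $D(G)\lesssim d(f_G,\varphi)$ and $\sqrt nD(G)\lesssim1+\|\theta_G\|$. Both $s_G(x)$ and $\int_{|u|\le m}(r_u(x)-1)\,dG$ are at least $-D(G)(1+|x|)$.*

(ii) *We have $\sup_I|s_G|\lesssim b^{-5}$ for $G\in\mathcal G$. Moreover $\|\theta\|\le3h$, so that $G_*\in\mathcal G$.*

Split the log-likelihood ratio as $\ell(G)=A(G)+B(G)$, where
$$A(G)=\int_I\log r_G\,dN-\int_Is_G\,d\mu$$
and $B(G)$ is the same expression with $I^c$ in place of $I$. Let $Z(g)=n^{-1/2}\int_Ig\,d(N-\mu)$. Its centred version $Z^\circ(g)=Z(g)-\langle\theta,g\rangle$ has variance at most $2\|g\|^2$, by Lemma 1(ii).

**Lemma 2.** *With high probability, for all intervals $J\subset I$ and all $G\in\mathcal G$,*
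$$|N(J)-\mu(J)|\lesssim b^{-5}\mu(J)+b^7,\qquad\Big|\int_Js_G^2\,dN-\|\theta_G1_J\|^2\Big|\lesssim b^{-5}\|\theta_G1_J\|^2+b^{-3}.\tag{2.2}$$
*Consequently $A(G)=Z(\theta_G)-\frac12\|\theta_G\|^2+o_P(1)$ uniformly on $\mathcal G$.*

Next we remove the first two terms of the Hermite expansion of $r_u$. Let $H_1(x)=x$, $\psi_u=r_u-1-uH_1$ and $k_u=\psi_u/\|\psi_u\|$, with $k_0(x)=(x^2-1)/\sqrt2$. These functions are orthogonal to $1$ and $H_1$, and
$$\langle\psi_u,\psi_{u'}\rangle=e^{uu'}-1-uu'\ge0.\tag{2.3}$$
Let $\mathcal C_m$ be the cone of functions $\eta=\kappa H_1+\int k_u\,dw(u)$, where $\kappa\in\mathbb R$ and $w$ is a finite positive measure on $[-m,m]$. It contains $\int_{|u|\le m}(r_u-1)\,dG$ for every $G$.

**Lemma 3.** *We have $(|k_u(x)|+|\partial_uk_u(x)|)\sqrt{\varphi(x)}\lesssim e^{-|x-2u|}$. For any $m\ge1$ and $\eta\in\mathcal C_m$,*
$$\kappa^2+\sum_{j\in\mathbb Z}w([j,j+1))^2\lesssim\|\eta\|^2,\qquad|\eta(x)|\sqrt{\varphi(x)}\lesssim\|\eta\|e^{-(|x|-2m)_+}.$$

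For our choice of $m$, it follows that
$$|\kappa|+w(\mathbb R)\lesssim\sqrt b\,\|\eta\|,\qquad\|\eta1_{I^c}\|\lesssim b^{-100}\|\eta\|.\tag{2.4}$$

Let $U=\{\pm jm/\lceil b^{20}\rceil:1\le j\le\lceil b^{20}\rceil\}$, and let $K\subset\mathcal C_m$ be the finite-dimensional cone on which $w$ is supported by $U$. Moving the mass of $w$ to the nearest points of $U$ turns $\eta\in\mathcal C_m$ into $\eta^U\in K$, with $\|\eta-\eta^U\|\lesssim b^{-18}\|\eta\|$.

Let $W$ be a centred linear Gaussian process on $L_2(\varphi)$ with $EW(g)^2=\|g\|^2$. Define
$$Q=\max_{\eta\in K}\{W(\eta)-\tfrac12\|\eta\|^2\}.$$
The maximizer $\hat\eta$ is the projection on $K$ of a standard Gaussian vector in the span of $K$, and $Q=\|\hat\eta\|^2/2$. Its law does not involve $f$. Put $\sigma_n^2=\operatorname{var}Q$ and $v(x)=\sqrt{\varphi(x)}\,E\hat\eta(x)$.

**Lemma 4.** *We have $|v|\le C$ on $\mathbb R$, and $v\ge c$ on $\{C_0\le|x|\le2m\}$ for a constant $C_0$. Moreover $EQ\asymp\sigma_n^2\asymp m$, $(Q-EQ)/\sigma_n\Rightarrow N(0,1)$, and $\operatorname{var}\langle\theta,\hat\eta\rangle\le\|\theta\|^2$.*

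**Lemma 5.** *One can construct $W$, independent of the outer sample, so that $|Z^\circ(\eta)-W(\eta^U)|\le O_P(b^{-4})\|\eta\|$ uniformly over $\eta\in\mathcal C_m$.*

We use this version of $W$ from now on.

## 3. Upper bound for the test statistic

Two parts of the likelihood lie outside the Gaussian approximation: the observations outside $I$, and the means beyond $m$. The next two lemmas control them. Let
$$V=\sum_i1\{r(X_i)>e^2\}\log r(X_i).$$
By Lemma 1(ii), $V$ is a function of the outer sample.

**Lemma 6.** $\sup_{G\in\mathcal G}B(G)\le2V+Ch^2+O_P(\rho)$.

**Lemma 7.** *If $m=m_0$, there is a random variable $\Xi\ge0$ with $E\Xi^2\lesssim\log b$ such that $Z^\circ(\zeta)\le\Xi\|\zeta\|$ for every $\zeta=1_I\int_{m<|u|\le3b}r_u\,dw(u)$ with $w$ a finite positive measure.*

**Theorem 2.** *Assume (2.1). Outside an event of probability $o(1)$, the inequality $V\le b^2$ implies that $\mathcal G$ contains every $G$ with $f_G\in\mathcal F_n$ and $\ell(G)\ge0$, and that*
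$$L_n\le Q+\langle\theta,\hat\eta\rangle+2V+Ch^2+O_P(\rho).\tag{3.1}$$

**Proof of Theorem 2.** All estimates below are uniform over $G\in\mathcal G$. Put
$$\eta=\sqrt n\int_{|u|\le m}(r_u-1)\,dG,\qquad\zeta=\sqrt n\,1_I\int_{m<|u|\le3b}r_u\,dG,\qquad\omega=\sqrt n\,G(|u|>m).$$
For $|u|>3b$ we have $r_u\le n^{-3}$ on $I$. Hence $\theta_G=\eta1_I+\zeta-\omega1_I$, up to a function bounded by $n^{-5/2}$. If $M_n\le m_0$, then $\zeta=0$ and $\omega=0$, and we set $\Xi=0$. Lemma 1 gives $\omega\lesssim b^2$ and $0\le\zeta\le\theta_G+Cb^2(1+|x|)$. With (2.4), this shows $\|\zeta\|+\|\eta\|\lesssim b^2$.

We check that the cross terms are harmless when $m=m_0$. For $u>m$ and $|x|\le m/2$ we have $\varphi(x-u)\le\varphi(x+m-u)$ and $x+m\in I$. The symmetric statement holds for $u<-m$. Therefore
$$\langle\zeta,1\rangle\le2\langle\zeta,1_{\{|x|>m/2\}}\rangle\lesssim b^2e^{-m^2/16}\le n^{-1/40}.$$
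Since $\eta\ge-Cb^3$ on $I$, we get $\langle\eta,\zeta\rangle\ge-o(1)$. Also $|\langle\eta,1_I\rangle|=|\langle\eta,1_{I^c}\rangle|\lesssim b^{12}/\sqrt n$ and $Z(1_I)=O_P(b^{20}/\sqrt n)$. So, for either value of $m$,
$$\|\theta_G\|^2\ge\|\eta^U\|^2+\|\zeta\|^2-o(1).$$
By Lemmas 5 and 7,
$$Z(\theta_G)\le W(\eta^U)+\langle\theta,\eta^U\rangle+(\Xi+\|\theta\|)\|\zeta\|+o_P(1).\tag{3.2}$$
Strong concavity gives $W(\eta^U)-\frac12\|\eta^U\|^2\le Q-\frac12\|\eta^U-\hat\eta\|^2$. Using Lemma 2 and completing two squares, we obtain
$$A(G)\le Q+\langle\theta,\hat\eta\rangle+\tfrac12\|\theta\|^2+\tfrac12(\Xi+\|\theta\|)^2+o_P(1).$$
Together with Lemma 6, this proves (3.1) for the supremum over $\mathcal G$.

Finally, $W(\eta^U)\le\sqrt{2Q}\,\|\eta^U\|$, so (3.2) gives $Z(\theta_G)\le O_P(b^3)$. If $V\le b^2$, it follows that $\ell(G)\le O_P(b^3)-b^4/2$ whenever $\|\theta_G\|=b^2$, and this is negative with high probability. Since $\ell$ is concave and $\ell(\delta_0)=0$, it is then negative at every admissible $G\notin\mathcal G$. ∎

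## 4. Lower bound for the test statistic

We realize $\hat\eta$ by a mixing distribution, and then add a fraction of the true signal.

**Theorem 3.** *Assume (2.1). For each fixed $t\in(0,1/2]$,*
$$L_n\ge Q+(1-t)\langle\theta,\hat\eta\rangle+t\,\ell(G_*)-o_P(1).\tag{4.1}$$

**Proof of Theorem 3.** On $U$ we have $\|\psi_u\|\ge u^2/\sqrt2\gtrsim b^{-40}$. Since $\|\hat\eta\|=O_P(\sqrt b)$, (2.4) lets us write
$$\hat\eta=\sum_{u\in U}c_u(r_u-1)+\kappa'H_1,\qquad c_u\ge0,\qquad\sum_uc_u+|\kappa'|=O_P(b^{42}).$$
Let $\tilde G$ put mass $c_u/\sqrt n$ at each $u\in U$, mass $1/4$ at $u_0=4\kappa'/\sqrt n$, and the rest at $0$. With high probability $\tilde G$ is a distribution on $[-m,m]$ with $\tilde G(\{0\})\ge2/3$. Also
$$\tilde\eta:=\sqrt n\,s_{\tilde G}=\hat\eta+\tfrac14\sqrt n\,\psi_{u_0},\qquad\sqrt n\,\|\psi_{u_0}\|=O_P(n^{-1/3}).$$

Put $G'=\tilde G+t(G_*-\delta_0)$ and $G''=\delta_0+t(G_*-\delta_0)$. With high probability both are distributions in $\mathcal G$. Lemmas 2 and 5 and (2.4) give
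$$A(G')-A(G'')=Z(\tilde\eta)-\tfrac12\|\tilde\eta\|^2-t\langle\theta,\tilde\eta\rangle+o_P(1)=Q+(1-t)\langle\theta,\hat\eta\rangle+o_P(1).$$

For the outer part, note that $s_{\tilde G}/(1+ts)\ge-2/3$, that $\log(1+y)\ge-2y_-$ for $y\ge-2/3$, and that $1+ts\ge tr$. By Lemma 1(i),
$$B(G')-B(G'')\ge-\frac{2D(\tilde G)}t\int_{I^c}\frac{1+|x|}{r(x)}\,dN-\mu(I^c)^{1/2}\|\tilde\eta1_{I^c}\|.$$
The integral has mean $O(b^{20})$, and $D(\tilde G)=O_P(b/\sqrt n)$. The last term is $o_P(1)$ by (2.4). Finally, concavity gives $\ell(G'')\ge t\ell(G_*)$. Since $L_n\ge\ell(G')$, (4.1) follows. ∎

**Remark 1.** For $f=\varphi$, Theorems 2 and 3 give $L_n=Q+O_P(\rho)$. By Lemma 4 the critical value is therefore
$$q_n=EQ+(z_\alpha+o(1))\sigma_n,\qquad EQ\asymp T_n,\qquad\lambda\sigma_n\asymp1.\tag{4.2}$$

## 5. Discussion

### 5.1. Implications for alternatives of bounded support

**Corollary 1.** *Let $M_n\to\infty$ and $f_n\in\mathcal F_n$. The condition $nd^2(f_n,\varphi)/\sqrt{T_n}\to\infty$ is sufficient for consistency. If the mixing distributions of the $f_n$ are supported in a fixed compact set, it is also necessary, and the test is powerless if and only if the ratio tends to zero.*

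For $f_n=(1-p_n)\varphi+p_n\varphi(\cdot-u_n)$ with bounded $u_n$, we have $d\asymp p_n|u_n|$. The boundary of Theorem 5 in [13] is thus located, for the unrestricted test, at $np_n^2u_n^2\asymp(\log n)^{1/4}$.

### 5.2. The Gaussian hierarchical model

Suppose that each mean is drawn from $N(0,\tau^2)$ with probability $p_n$ and is zero otherwise. Then
$$f_n=(1-p_n)\varphi+p_n\varphi_\gamma,\qquad\gamma^2=1+\tau^2,\tag{5.1}$$
where $\varphi_\gamma$ is the $N(0,\gamma^2)$ density. Put $\Delta_n=nd^2(f_n,\varphi)$. Recall that the Neyman–Pearson test is consistent exactly when $\Delta_n\to\infty$, and that every test is powerless when $\Delta_n\to0$.

The PLRT rejects when $\Lambda_n=\sup\{\ell((1-\omega)\delta_0+\omega\delta_u):\omega\in[0,1],\,u\in\mathbb R\}$ exceeds its null $(1-\alpha)$-quantile. Liu and Shao [14, Theorem 2] proved that under $H_0$,
$$P\{2\Lambda_n-\log\log n+\log(2\pi^2)\le x\}\to\exp(-e^{-x/2}).\tag{5.2}$$

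**Theorem 4.** *Let $M_n=\infty$, fix $\tau>0$, and let $0<p_n\to0$ in (5.1). Then*
$$\Delta_n\asymp\begin{cases}np_n^2,&\tau<1,\\ np_n^2\sqrt{\log(1/p_n)},&\tau=1,\\ np_n^{1+1/\tau^2}/\sqrt{\log(1/p_n)},&\tau>1.\end{cases}$$

(i) *Let $\tau=1$. The NPLRT is consistent if and only if $\Delta_n\to\infty$, and powerless if and only if $\Delta_n\to0$. The power of the PLRT is at most $\alpha+o(1)$ if $\Delta_n=o(\sqrt{\log n}/\log\log n)$.*

(ii) *Let $\tau\ne1$. The NPLRT is consistent if and only if $\Delta_n/(\log n)^{1/4}\to\infty$, and powerless if and only if this ratio tends to zero. The PLRT is consistent if $\Delta_n/\log\log n\to\infty$.*

When $\tau=1$ and $\Delta_n\asymp1$, the proof shows that the Kullback–Leibler divergence between the joint laws is bounded. These alternatives are therefore contiguous to the null, and yet the power of the NPLRT stays bounded away from $\alpha$. The value $\tau=1$ is special because $\varphi_\gamma/\sqrt\varphi$ is then constant. The signal is shared evenly among about $\sqrt{\log n}$ locations. The NPLRT adds up the evidence from all of them, while the PLRT uses only one.

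The variance $\gamma^2=2$ is also the transition point for the heteroscedastic detection boundary of Cai, Jeng and Jin [5]. Ditzhaus and Janssen [6] found that higher criticism has no asymptotic power on the boundary in such models.

### 5.3. Scope

The results concern the univariate model with a simple null, and they are asymptotic. Theorem 4(ii) does not contradict Table 2 of [13], where $n=1000$ and $(\log n)^{1/4}$ is still below $\log\log n$. It shows that, for $\tau\neq1$, the ranking in that table cannot hold for all sample sizes and signal strengths. We have not evaluated the constant in the efficiency at $\tau=1$.

## 6. Proofs

If $Y$ is one of our linear processes, $u\mapsto g_u$ is a smooth curve, and $u_1$ lies in an interval $J$, then
$$\sup_{u\in J}|Y(g_u)|\le|Y(g_{u_1})|+\int_J|Y(\partial_ug_u)|\,du.\tag{6.1}$$
With Minkowski's inequality, this bounds the second moment of the supremum.

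**Proof of Lemma 1.** (i) For $|t|\le1$ we have $|\int(e^{itu}-1)\,dG|\le e^{1/2}\int|f_G-\varphi|$. Now use
$$\int_0^1(1-\cos tu)\,dt\gtrsim u^2\wedge1,\qquad|\sin u-u1\{|u|\le1\}|\le u^2\wedge1 .$$
These give $D(G)\lesssim\int|f_G-\varphi|=2\int(s_G)_-\varphi$. The last expression is at most $Cd(f_G,\varphi)$, and at most $2\|\theta_G\|/\sqrt n+2\mu(I^c)/n$. The pointwise bounds follow from $r_u-1\ge ux-u^2/2$ for $|u|\le1$ and $r_u-1\ge-1$ otherwise.

(ii) Suppose only that $n\int_I(s_G^2\wedge1)\varphi\le b^4$. Splitting $\int|u|r_u\,dG$ at $|u|=3b$ shows $|s_G'|\le3br_G+1$ on $I$. This is at most $7b$ wherever $|s_G|\le1$. If $|s_G|\ge\delta$ somewhere in $I$, with $\delta\le1$, then $|s_G|\ge\delta/2$ on a subinterval of length $\delta/(14b)$. Since $n\varphi\ge b^{20}$ on $I$, we get $\delta^3b^{19}\lesssim b^4$, that is, $\delta\lesssim b^{-5}$. This applies to every $G\in\mathcal G$. It also applies to $G_*$, because $s^2\wedge1\le6(\sqrt r-1)^2$. Hence $|s|\le3|\sqrt r-1|$ on $I$, and $\|\theta\|\le3h$. ∎

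**Proof of Lemma 2.** Apply Bernstein's inequality to the $O(n^2)$ intervals whose endpoints are $j/n$-quantiles of $f$. By sandwiching, with high probability $|N(J)-\nu(J)|\lesssim b\,\nu(J)^{1/2}+b^2$ for all intervals $J$. Since $h\le b$, the same bound holds with $\mu$ in place of $\nu$. This implies the first part of (2.2).

As $s_G$ is convex, $J\cap\{s_G^2>y\}$ is a union of at most three intervals, and it is empty for $y\ge Cb^{-10}$. Integration in $y$ gives the second part. Finally, $\log(1+s_G)=s_G-\frac12s_G^2+O(b^{-5}s_G^2)$ on $I$, and $\|\theta_G\|^2\le b^4$. ∎

**Proof of Lemma 3.** We have
$$(2\pi)^{1/4}e^{-u^2/2}\psi_u(x)\sqrt{\varphi(x)}=e^{-(x-2u)^2/4}-(1+ux)e^{-u^2/2-x^2/4}.$$
For $|u|\ge1$, the function $e^{-u^2/2}\|\psi_u\|$ is bounded below and has a bounded derivative. This proves the first claim there. For $|u|\le1$, Taylor's formula bounds $\psi_u/u^2$ and its $u$-derivative by $C(1+|x|)^3e^{|x|}$, while $\|\psi_u\|/u^2$ is smooth and positive.

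In particular $\|\partial_uk_u\|\lesssim1$, so $\langle k_u,k_{u'}\rangle\ge1/2$ when $|u-u'|$ is at most a constant $c_0>0$. By (2.3),
$$\|\eta\|^2\ge\kappa^2+\tfrac12\sum_Jw(J)^2$$
for a partition into intervals $J$ of length $c_0$. This gives the second claim, and the third follows from the first two. ∎

**Proof of Lemma 4.** Write $\hat\eta=W(H_1)H_1+\int k_u\,d\hat w$. The measure $\hat w$ on $U$ is unique by linear independence. The optimality conditions say that $\langle\hat\eta,k_u\rangle\ge W(k_u)$ on $U$, with equality at the atoms of $\hat w$. If $u$ is an atom in an interval $J$ of length at most $c_0$, then (2.3) gives $W(k_u)\ge\hat w(J)/2$. Thus
$$\hat w([j,j+1))\lesssim\xi_j:=\max_{u\in U\cap[j,j+1)}|W(k_u)|,$$
and $E\xi_j^2\lesssim1$ by (6.1). With Lemma 3, this gives $|v|\le C$ and $2EQ=EW(\hat\eta)\lesssim m$.

For the lower bound, (2.3) and optimality give $\langle\hat\eta,k_u\rangle\ge W(k_u)_+$ on $U$. Lemma 3 gives $\langle k_u,k_{u'}\rangle\lesssim e^{-|u-u'|}$. So for $u\in U$ and $y>0$,
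$$(2\pi)^{-1/2}\le E\hat w([u-y,u+y])+Ce^{-y}.$$
Hence there is a constant $y_0$ such that $E\hat w([x/2-y_0,x/2+y_0])\ge1/4$ whenever $|x|\le2m$. If $|x|$ exceeds a large constant, the formula in the proof of Lemma 3 shows that $k_u(x)\sqrt{\varphi(x)}\ge c_1>0$ for $u$ in this interval. For all $u$ and $x$,
$$k_u(x)\ge-u^2/(2\|\psi_u\|)\ge-Ce^{-|u|}.$$
Therefore $v(x)\ge c_1/4-C\sqrt{\varphi(x)}$, which is at least $c$ for $C_0\le|x|\le2m$. It follows that $2EQ\ge\int v^2dx\gtrsim m$.

Goldstein, Nourdin and Peccati [7, Theorem 1.1] proved that the squared norm of the projection of a standard Gaussian vector on a closed convex cone has variance between two and four times its mean, and is asymptotically normal when the mean diverges. This gives the remaining claims on $Q$. The last claim follows from the Gaussian Poincaré inequality, since projection is a contraction. ∎

**Proof of Lemma 5.** Let $X_i'=X_i$ if $X_i\in I$, and otherwise let $X_i'$ be a fresh draw from $f$ conditioned on $I$. The $X_i'$ are i.i.d. and independent of the outer sample. Put
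$$Z'(g)=n^{-1/2}\sum_i\{g(X_i')-Eg(X_1')\},\qquad\bar g=\{g-Eg(X_1')\}\{r/P_f(I)\}^{1/2}1_I .$$
Then $Z'(g)$ and $W(\bar g)$ have the same covariance function.

We use Yurinskii's coupling [15, Chapter 10, Theorem 10]. A sum of independent centred vectors $y_i\in\mathbb R^k$ can be coupled to a centred Gaussian vector with the same covariance so that their distance exceeds $3\delta$ with probability $O(\epsilon(1+|\log\epsilon|/k))$, where $\epsilon=k\delta^{-3}\sum_iE|y_i|^3$.

Apply this to the values of $Z'$ at the $k\lesssim b^{20}$ functions $H_1$ and $k_u$, $u\in U$. On $I$ we have $(n\varphi(x))^{-1/2}\le b^{-10}e^{-(a-|x|)}$. By Lemma 3, each coordinate of each summand is $O(b^{-110})$. With $\delta=b^{-5}$ we get $\epsilon\lesssim k^{5/2}b^{15-110}\to0$. So we can construct $W$ from the $X_i'$ and independent randomness, with $|Z'(g)-W(\bar g)|\le3b^{-5}$ at these $k$ functions with high probability.

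For $g\perp1$, Lemma 1(ii) gives $\|\bar g-g\|\lesssim b^{-5}\|g\|+\|g1_{I^c}\|$. Also $\operatorname{var}(Z'-Z^\circ)(g)\lesssim b^{20}\|g\|^2/n$. Thus $W(\bar g-g)$ and $(Z'-Z^\circ)(g)$ have standard deviation $O(b^{-5})$ for $g=H_1$, $k_u$ and $\partial_uk_u$, $|u|\le m$. Applying (6.1) on unit intervals and summing squares shows that $|Z^\circ(g)-W(g)|=O_P(b^{-9/2})$ uniformly over the $k$ functions.

If $u'$ is the point of $U$ nearest to $u\in[-m,m]$, then
$$|Z^\circ(k_u-k_{u'})|^2\le b^{-19}\int_{-m}^mZ^\circ(\partial_tk_t)^2dt=O_P(b^{-18}).$$
The first bound in (2.4) completes the proof. ∎

**Proof of Lemma 6.** Suppose first that $M_n\le m_0$. Let $F=e^{-(|x|-2m)}\varphi^{-1/2}1_{I^c}$, so that $\|F\|\lesssim b^{-100}$. By Lemma 3 and (2.4), $|s_G|\lesssim b^2F/\sqrt n$ on $I^c$ for all $G\in\mathcal G$, including $G_*$. Since $B(G)\le\int_{I^c}|s_G|\,d(N+\mu)$,
$$E\sup_{\mathcal G}B\lesssim b^2\|F\|\{\mu(I^c)^{1/2}+b^2\|F\|\}\to0 .$$

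Now let $M_n>m_0$, and put $J_y=\{r_G>e^y\}\setminus I$. Then
$$B(G)\le\int_0^\infty\{N(J_y)-e^y\mu(J_y)\}\,dy+\int_{I^c}(s_G)_-\,d\mu .$$
The last term is $o(1)$ by Lemma 1(i). Since $r_G$ is convex and $r_G(0)\le1$, the set $J_y$ consists of at most one half-line on each side of $I$. We bound the integrand by its supremum over all such sets.

As $\nu(I^c)^2/n\to0$, the restriction of $N$ to $I^c$ is within $o(1)$ in total variation of a Poisson process with intensity $\nu$. We may therefore assume that it is one. For a unit-rate Poisson process $\Pi$ and $\kappa>1$, the Pollaczek–Khinchine formula [1, Chapter VIII] gives
$$E\sup_{t\ge0}\{\Pi(t)-\kappa t\}=\frac1{2(\kappa-1)}.\tag{6.2}$$

For $y\le4$, write $N-e^y\mu=(N-e^{y/2}\nu)+e^{y/2}(\nu-e^{y/2}\mu)$. By (6.2), the supremum of the first term has mean $O(b^{20}\wedge y^{-1})$, whose integral over $(0,4]$ is $O(\log b)$. The second term is at most $e^2\int(r-e^{y/2})_+\,d\mu$. Its integral over $(0,4]$ is at most $C\int(s_+^2\wedge s_+)\,d\mu\lesssim h^2$.

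For $y>4$, the observations with $r>e^{y/2}$ contribute at most $\int_4^\infty N(r>e^{y/2})\,dy\le2V$ in total. The others form a Poisson process $N_y$ with intensity $\nu_y\le e^{y/2}\mu$. Hence $N_y-e^y\mu\le N_y-e^{y/2}\nu_y$. By (6.2) its supremum has mean $O(e^{-y/2})$, which is integrable. ∎

**Proof of Lemma 7.** Let $e_u=r_u1_I/\|r_u1_I\|$. Then $\|\partial_ue_u\|^2$ is the variance of $N(2u,1)$ conditioned on $I$, which is at most $1$. If $2|u|>a$, the distance of this variable from the endpoint of $I$ on the side of $u$ is stochastically smaller than an exponential variable of rate $2|u|-a$. The variance is then at most $2(2|u|-a)^{-2}$.

So the curves $\{e_u:m<|u|\le3b\}$ can be cut into $O(\log b)$ arcs of length at most one. By (6.1), the supremum $\Xi_j$ of $|Z^\circ(e_u)|$ over arc $j$ satisfies $E\Xi_j^2\lesssim1$. Inner products of the $e_u$ are nonnegative, and at least $1/2$ within an arc. If $\zeta$, written as a mixture of the $e_u$, gives weight $w_j$ to arc $j$, then $\|\zeta\|^2\ge\frac12\sum_jw_j^2$ and $Z^\circ(\zeta)\le\sum_jw_j\Xi_j$. Take $\Xi^2=2\sum_j\Xi_j^2$. ∎

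**Proof of Theorem 1.** Write $\ell_*=\ell(G_*)$, $R_n=R_n(f_n)$ and $S_n=S_n(f_n)$. Let $\mathrm{KL}=\int f\log(f/\varphi)$.

*Step 1: properties of $R_n$.* We have $R_n=\int\Psi(r)\,d\mu$ with $\Psi(r)=(1-\lambda)r+\lambda-r^{1-\lambda}$. The inequalities $r^{1-\lambda}\le(1-2\lambda)r+2\lambda\sqrt r$ and $1-r^{-\lambda}\le\lambda\log r$ give
$$\lambda h^2\le R_n\le\lambda n\,\mathrm{KL}.\tag{6.3}$$
If $r>e^2$ and $\lambda\le1/4$, then $\lambda\le\frac23(1-r^{-\lambda})$, and so $r-r^{1-\lambda}\le3\Psi(r)$. Therefore
$$Ee^{-\ell_*/2}\le e^{-h^2/2},\qquad Ee^{-\lambda\ell_*}\le e^{-R_n},\qquad Ee^{-\lambda V}\ge(1-3R_n/n)_+^n.\tag{6.4}$$
In particular $\ell_*\ge h^2-O_P(1)$. Along a subsequence with $h>b$, we thus have $R_n\to\infty$ and $\beta_n\to1$, because $q_n=O(b)$. From now on we assume (2.1).

*Step 2: the mean shift.* By Lemma 4, $\langle\theta,\hat\eta\rangle=\Gamma+O_P(h)$, where $\Gamma=\int\theta\sqrt\varphi\,v\,dx$. We claim that
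$$cS_n-C\lambda\sqrt\rho\,h\le\lambda\Gamma\le CS_n.\tag{6.5}$$
On $I$, Lemma 1(ii) gives
$$\theta\sqrt\varphi=2\sqrt n\big(\sqrt f-\sqrt\varphi\big)\{1+O(b^{-5})\},\tag{6.6}$$
and the upper bound follows.

On $J=\{C_0\le|x|\le2m\}$ we have $\theta v\ge c|\theta|-C\theta_-$, and $\int\theta_-\sqrt\varphi\lesssim h$ by Lemma 1(i). Next, $\int_{I\setminus J}|\theta|\sqrt\varphi\lesssim\sqrt\rho\,h$. This follows from the Cauchy–Schwarz inequality if $M_n>m_0$, and from Lemma 3 and (2.4) otherwise. Finally, $[-b,b]\setminus I$ contributes $O(\lambda h)$ to $S_n$. This proves (6.5).

*Step 3: lower bounds on the power.* It suffices to treat subsequences along which $R_n\to R$ and $S_n\to S$ in $[0,\infty]$, and $\lambda\sigma_n\to\sigma\in(0,\infty)$. Then $Y_n=\lambda(Q-EQ)\Rightarrow N(0,\sigma^2)$ and $\lambda(q_n-EQ)\to\sigma z_\alpha$. Observe that
$$O_P(\lambda\sqrt\rho\,h)\le\lambda h^2/4+O_P(\lambda\rho)\le\lambda\ell_*/4+o_P(1).$$
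Hence Theorem 3 with $t=1/2$ gives
$$\lambda(L_n-EQ)\ge Y_n+cS_n+\lambda\ell_*/4-o_P(1).$$
By (6.4), $\lambda\ell_*\ge-o_P(1)$ and $P(\lambda\ell_*>R_n/2)\ge1-e^{-R_n/2}$. So $\liminf\beta_n\ge\alpha$ in all cases, the inequality is strict if $S>0$, and $\beta_n\to1$ if $R+S=\infty$.

Suppose $0<R<\infty$. Then $\lambda h\to0$ by (6.3). Lemma 2 gives $\lambda\ell_*=\lambda\{B(G_*)+\|\theta\|^2/2\}+o_P(1)$. The main term is independent of $Y_n$, is at least $-o_P(1)$, and exceeds $R/3$ with probability bounded away from zero. Again $\liminf\beta_n>\alpha$.

*Step 4: upper bounds on the power.* Let $R+S<\infty$ and fix $y>0$. On the event $\{\lambda V\le y\}$, Theorem 2, (6.3) and (6.5) give
$$\lambda(L_n-EQ)\le Y_n+C(R+S)+2y+o_P(1).$$
This event is independent of $Y_n$. By (6.4), its probability is at least $e^{-3R}-e^{-y}-o(1)$. Taking $y>3R$ shows that $\limsup\beta_n<1$. If $R=0$, then (6.4) gives $\lambda V\to0$ in probability, so $R+S=0$ implies $\limsup\beta_n\le\alpha$. Steps 3 and 4 prove (i) and (ii).

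For (iii), let $R=0$, so that $\lambda\sqrt\rho\,h\to0$. If $S<\infty$, Theorem 2 and Theorem 3 with $t\downarrow0$ give $L_n=Q+\Gamma+o_P(\sigma_n)$. Hence $\beta_n=\Phi(\Gamma/\sigma_n-z_\alpha)+o(1)$. If $S=\infty$, both sides of this formula tend to one. By (6.6) and $b^{-5}S_n\to0$, we may take $\chi_n=2v1_I/(\lambda\sigma_n)$. ∎

**Proof of Corollary 1.** Sufficiency follows from (6.3). If $G_*$ is supported in a fixed compact set, then
$$\|s\|\le\Big|\int u\,dG_*\Big|+\int\|\psi_u\|\,dG_*\lesssim D(G_*)\lesssim d(f,\varphi)\le\|s\|.$$
Lemma 3 with a fixed $m$ gives $\int|s|\sqrt\varphi\lesssim\|s\|$. Since $\mathrm{KL}\le\|s\|^2$, we obtain $R_n\asymp\lambda nd^2$ and $S_n\lesssim(\lambda R_n)^{1/2}$. Apply Theorem 1. ∎

**Proof of Theorem 4.** Constants may depend on $\tau$. Write $p=p_n$ and $\varrho=\varphi_\gamma/\varphi=\gamma^{-1}e^{\tau^2x^2/(2\gamma^2)}$, so that $s=p(\varrho-1)$. For a constant $C_1\ge4$, define $z>0$ by $p\varrho(z)=C_1$. Then $z\asymp\sqrt{\log(1/p)}$ and $\varphi(z)\asymp p^{1+1/\tau^2}$.

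*The NPLRT.* The function $|\sqrt f-\sqrt\varphi|$ is of order $p|\varrho-1|\sqrt\varphi$ on $|x|\le z$, and of order $(p\varphi_\gamma)^{1/2}$ on $|x|>z$. Also $\varrho^2\varphi$ is proportional to $e^{(\tau^2-1)x^2/(2\gamma^2)}$. The region $|x|>z$ contributes the order $\varphi(z)/z$ both to $d^2$ and to $\mathrm{KL}=\int(r\log r-r+1)\varphi$. Hence $d^2\asymp\mathrm{KL}$, with common order $p^2$, $p^2z$ or $\varphi(z)/z$ according as $\tau<1$, $\tau=1$ or $\tau>1$. This proves the formula for $\Delta_n$, and (6.3) gives $R_n\asymp\lambda\Delta_n$.

For $\tau\ne1$, the same estimates give $\int|\sqrt f-\sqrt\varphi|\lesssim p+\varphi(z)^{1/2}/z\lesssim d$. Thus $S_n\lesssim(\lambda R_n)^{1/2}$, and Theorem 1 gives the claims on the NPLRT in (ii).

For $\tau=1$, the function $\varrho\sqrt\varphi$ is constant, and so
$$\lambda\sqrt n\,p\,(z\wedge b)\lesssim S_n\lesssim\Delta_n^{1/2}.$$
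If $b/2\le z\le2b$, this gives $S_n\asymp\Delta_n^{1/2}$. If $z<b/2$, then $\Delta_n\gtrsim n^{3/4}$ and $R_n\to\infty$. If $z>2b$, then $\Delta_n\to0$. Theorem 1 now gives the claims on the NPLRT in (i).

*The PLRT for $\tau\ne1$.* Let $y=\omega(r_u-1)$ with $\omega\le1/2$. It suffices to find $\omega,u$ with $E_f\{y/(1+y)\}\gtrsim d^2$. Indeed, this gives $Ee^{-\Lambda_n}\le e^{-c\Delta_n}$, while the critical value is $O(\log\log n)$ by (5.2). As $E_\varphi y=0$,
$$E_f\frac y{1+y}\ge p\,E_{\varphi_\gamma}\frac y{1+y}-E_\varphi\frac{y^2}{1+y}.\tag{6.7}$$

If $\tau<1$, take $u=1$ and $\omega=c_2p$. The right side is at least $c_2p^2\{e^{\tau^2/2}-1-4c_2-o(1)\}$, which is of order $p^2$ for small $c_2$.

If $\tau>1$, take $u=3z/4$ and $\omega=1/r_u(z)=e^{-15z^2/32}$. Then $y^2/(1+y)\lesssim\omega^2+\min\{e^{u(x-z)},e^{2u(x-z)}\}$. So the last term of (6.7) is at most $C\varphi(z)/z$, with $C$ independent of $C_1$. The first term is at least
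$$\frac p3\int_z^\infty\varphi_\gamma-2p\omega=\Big\{\frac{\gamma^2C_1}3+o(1)\Big\}\frac{\varphi(z)}z .$$
Choosing $C_1$ large completes (ii).

*The PLRT for $\tau=1$.* Put $\varepsilon=\sqrt n\,p$. The hypothesis implies $\varepsilon^2\log b\to0$ and $h\le b$. Generate the data from a null sample $(X_i^0)$, replacing each point with probability $p$ by an independent $N(0,2)$ draw. Let $\mathcal R$ be the set of replaced indices, and let $\Lambda_n^0$ be the PLRT statistic of the null sample. With high probability both samples lie in $[-b,b]$, where $r\le2$, and so $V=0$.

Let $\hat G=(1-\hat\omega)\delta_0+\hat\omega\delta_{\hat u}$ attain $\Lambda_n$, and put $g=\log r_{\hat G}$. By Theorem 2, $\hat G\in\mathcal G$ with high probability. Optimality in $\hat\omega$ gives $\sum_i(1-e^{-g(X_i)})\ge0$, so
$$\Lambda_n\ge\int(g+e^{-g}-1)\,dN\gtrsim\int(g^2\wedge|g|)\,dN.$$
With (2.2) and Lemma 1, this yields
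$$\Big(\int g^2dN\Big)^{1/2}\lesssim1+\Lambda_n,\qquad\|\theta_{\hat G}\|+\sqrt nD(\hat G)\lesssim(1+\Lambda_n)^{1/2}.\tag{6.8}$$

We have $\Lambda_n-\Lambda_n^0\le\sum_{i\in\mathcal R}\{g(X_i)-g(X_i^0)\}$. With high probability,
$$-\sum_{i\in\mathcal R}g(X_i^0)\le2D(\hat G)\sum_{i\in\mathcal R}(1+|X_i^0|)=O_P(\varepsilon)(1+\Lambda_n)^{1/2}.$$
Given the data, the conditional mean of $\sum_{i\in\mathcal R}|g(X_i)|$ is at most $Cp\int e^{x^2/4}|g|\,dN$. We bound this integral separately outside and inside $I$.

Outside $I$, we have $\int_{a<|x|\le b}e^{x^2/2}dN=O_P(n(b-a))$. By the Cauchy–Schwarz inequality and (6.8), this part contributes $O_P(b^{-1/2})(1+\Lambda_n)$.

Cut $I$ into intervals $J$ of equal length between $1/2$ and $1$. Integrating the first bound of (2.2) over level sets gives $\int_Je^{x^2/2}dN\lesssim n$. By the second bound of (2.2), the part inside $I$ is at most
$$C\varepsilon\Big(1+\sum_J\|\theta_{\hat G}1_J\|\Big).$$
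The sum is $O(1+\|\theta_{\hat G}\|)$. For $|\hat u|\le1$ this follows from Lemma 3 with $m=1$. For $|\hat u|>1$, use $\hat\omega\le D(\hat G)$ and $\sum_J\|r_{\hat u}1_J\|\lesssim\|r_{\hat u}1_I\|$. The latter holds because $r_u^2\varphi$ is proportional to $\varphi(x-2u)$, whose masses on the $J$ decay geometrically away from the interval nearest to $2u$.

Combining these bounds by the conditional Markov inequality,
$$\Lambda_n\le\Lambda_n^0+O_P(\varepsilon)(1+\Lambda_n)^{1/2}+O_P(b^{-1/2})(1+\Lambda_n).$$
Since $\Lambda_n^0=O_P(\log b)$, we get first $\Lambda_n=O_P(\log b)$, and then $\Lambda_n\le\Lambda_n^0+o_P(1)$. The limit law in (5.2) is continuous, so the power is at most $\alpha+o(1)$. ∎
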